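# Decomposing Prioritized Propositional Defaults into Parallel Circumscriptions: A Polynomial Transform and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Grosof [1995] turns any $n$ prioritized propositional defaults into one parallel circumscription, at a worst-case exponential cost in the number of defaults. We ask how much of this cost can be saved by using several parallel circumscriptions, either conjoined or applied in series. As in Grosof's transform, they must work for every base, with no new symbols and no extra base.

We show that linearly many remove the blow-up. For every prioritization partial order, $16n$ parallel circumscriptions with $O(n^2)$ defaults each suffice. A randomized polynomial-time algorithm finds them with high probability, and a deterministic one finds a larger decomposition of polynomial size. Thus Lifschitz's decomposition theorem for layered priorities extends to all finite partial orders at polynomial cost.

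We then show that somewhat fewer can be useless. For $k$ unrelated chains of $h$ atomic defaults, with $k$ and $h$ sufficiently large, Grosof's transform outputs $G=k(2^h-1)$ defaults. In every decomposition into at most $ck/\log G$ parallel circumscriptions, a single one has more than $cG$ defaults, where $c>0$ is an absolute constant. Hence orders of logarithmic height can require $\Omega(n/\log^2 n)$ circumscriptions of any fixed polynomial size. Layered orders of that height need $O(\log n)$.

For the same chains, every decomposition has $\Omega(\min(G,k^2/\log k))$ defaults and fixtures in total. So when the chains are short, Grosof's transform is optimal up to a constant factor among decompositions of every length.

## 1 INTRODUCTION

**TWO WAYS TO ELIMINATE PRIORITIES:**
Priorities say which of two conflicting defaults prevails. In circumscription, there are two established ways to express them through parallel, i.e., unprioritized, defaults.

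The first is *decomposition*. Lifschitz [1985] showed that a circumscription with layered priorities is a conjunction of parallel circumscriptions, one for each layer. The number of defaults does not grow. However, the orders that come from specificity are typically not layered. A standard example is a *columnar* order, made of several unrelated chains. Grosof [1992] extended decomposition, both conjunctive and serial, to non-layered orders, but at the price of complicated additions to the base.

The second is the *transform* of [Grosof, 1995]. It handles every finite order, leaves the base alone, and produces a single parallel circumscription. Its price is that a default with $m$ others above it becomes $2^m$ defaults. Section 10 of that paper proposes a closer comparison of the two approaches.

**THE QUESTION ADDRESSED:**
We treat the two as ends of one scale. Keep the language and the base unchanged, as the transform does, but allow $t$ parallel circumscriptions, which we call *components*. How large must they be?

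For a single chain the trade-off is smooth: two components reduce the number of defaults to about its square root, three to its cube root, and so on (Example 4). One might expect the same for many chains side by side. The behavior turns out to be very different.

**RESULTS:**
The table shows what happens for $k$ columns of height $\lceil\log^2k\rceil$, with $n$ atomic defaults in all.

| Number of components | Defaults in the largest component | Source |
|---|---|---|
| $1$ | $G=n^{\Theta(\log n)}$ suffice | [Grosof, 1995] |
| up to a small constant times $n/\log^4 n$ | $\Omega(G)$ are necessary | Theorem 9 |
| $O(n/\log n)$ | $O(n^3)$ suffice | Theorem 8(c) |
| $16n$ | $O(n^2)$ suffice | Theorem 8(a) |

The last row holds for every prioritization partial order. Its proof compares short fingerprints of the higher-priority defaults in place of their truth values. The second row is the main lower bound. Its proof shows that any component with substantially fewer than $G$ defaults can be disabled by sacrificing just one column.

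## 2 PRELIMINARY DEFINITIONS

Let $E=(E_1,\dots,E_n)$ be closed default formulas. Let $R$ be a strict partial order on $[n]=\{1,\dots,n\}$, and let $R_D(i)$ be the set of indices with higher priority than $i$. The *height* of $R$ is the number of elements in a longest chain. We write $\log$ for $\log_2$.

The *profile* of a model is the vector in $\{0,1\}^n$ of the truth values of $E$. The prioritized order [Grosof, 1991] on profiles is
$$u\preceq v \iff u_i\le v_i \text{ for every } i \text{ such that } u,v \text{ agree on } R_D(i).$$
Theorem 7 of [Grosof, 1995] gives a tuple of
$$G=\sum_{i}2^{|R_D(i)|}$$
Boolean combinations of the $E_i$ such that $u\preceq v$ exactly when every member true at $u$ is true at $v$. In particular, $\preceq$ is transitive. If $u\preceq v$ and $u\ne v$, then a highest-priority index $j$ at which they differ has $u_j=0$ and $v_j=1$. So $\preceq$ is a partial order.

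We write $\prec$ for its strict part, and compare models on the same domain through their profiles. The circumscription $PDC(B;E;R)$ holds in the $\prec$-maximal models of the base $B$, which we call *preferred*.

### Definition 1 (Components and Decompositions)

A *component* $C=(W,F)$ consists of finite tuples $W$ of parallel defaults and $F$ of fixtures. All are closed formulas of the original language. For models $Z,Z'$ on the same domain, write $Z<_C Z'$ if they agree on $F$ and the members of $W$ true in $Z$ form a proper subset of those true in $Z'$. The parallel circumscription $Par(B;C)$ holds in the $<_C$-maximal models of $B$.

A non-empty list $C_1,\dots,C_t$ is

- a *conjunctive decomposition* of $(E;R)$ if $PDC(B;E;R)\equiv\bigwedge_j Par(B;C_j)$ for every $B$;
- a *serial decomposition* of $(E;R)$ if $PDC(B;E;R)\equiv B_t$ for every $B$, where $B_0=B$ and $B_j=Par(B_{j-1};C_j)$.

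The *size* of a component is $|W|+|F|$. The *total size* of a list is the sum of its components' sizes.

We use the following inequalities of Hoeffding [1963]. Let $\xi$ be a sum of $K$ independent mean-zero terms, each confined to an interval of length 1. Then for all real $\theta$ and all $\tau\ge0$,
$$\mathbb E\,e^{\theta\xi}\le e^{\theta^2K/8},\qquad \Pr[\xi\le-\tau K]\le e^{-2\tau^2K}. \tag{1}$$

## 3 REPRESENTING DECOMPOSITIONS AS COVERINGS

### Lemma 2 (Covering)

**(a)** If the union of the relations $<_{C_j}$ is $\prec$, then $C_1,\dots,C_t$, in any order, is both a conjunctive and a serial decomposition.

**(b)** Suppose the language consists of the propositional atoms $E_1,\dots,E_n$, and $C_1,\dots,C_t$ is a decomposition of either kind. Let $u,v$ be profiles with $v\not\prec u$. Then $u\prec v$ if and only if $u<_{C_j}v$ for some $j$.

**Proof**: (a) Each $<_{C_j}$ is contained in $\prec$, so no component removes a preferred model. Since there are finitely many profiles, any other model $Z$ of $B$ lies below a preferred model $Z'$. Choose $j$ with $Z<_{C_j}Z'$. The model $Z'$ satisfies both $B$ and $B_{j-1}$. Hence $Z$ satisfies neither $Par(B;C_j)$ nor $B_j$.

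(b) We may assume $u\ne v$. Take a base whose models are exactly $u$ and $v$. If $u\prec v$, some component must remove $u$, which requires $u<_{C_j}v$. Conversely, if $u<_{C_j}v$, then the two models do not both survive. So they are comparable under $\prec$, and $v\prec u$ is excluded by hypothesis. □

Three examples show what is at stake. In each, the defaults are the atoms of the language.

### Example 3 (Layers)

Suppose $R$ is layered. Then $u\prec v$ exactly when, in the highest layer where they differ, $v$ satisfies a proper superset of the defaults that $u$ satisfies. Let $C_j$ maximize layer $j$ and fix the layers above it. Lemma 2(a) then gives Lifschitz's theorem. The number of components is the height of $R$, and there are $n$ defaults in all.

### Example 4 (One Column)

Cut a chain of $h$ defaults into $t$ consecutive blocks of nearly equal length. Apply Grosof's transform to each block, fixing the higher blocks. This gives $t$ components with at most $2^{\lceil h/t\rceil}-1$ defaults each.

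Little more is possible. By Lemma 2(b), any two distinct profiles satisfy different numbers of defaults in some component $(W_j,F_j)$. Hence $\prod_j(|W_j|+1)\ge2^h$.

### Example 5 (The Smallest Non-Layered Order)

Let $E_1$ be higher than $E_2$, and let $E_3$ be unrelated to both. Then $010\prec101$. Suppose a component relates this pair and takes its defaults and fixtures from $E_1,E_2,E_3$. It can have no fixture, and $E_2$ cannot be among its defaults.

If $E_3$ is a default, the component also relates $010$ to $001$. Otherwise $E_1$ is its only default, and it relates $001$ to $100$. Both pairs are incomparable under $\prec$. So a decomposition of this order needs new formulas.

## 4 POLYNOMIAL DECOMPOSITION, GENERAL CASE

The definition of $\preceq$ permits default $i$ to be lost whenever something changes on $R_D(i)$. A change in a short fingerprint of those coordinates is enough to certify this. The resulting relation need not be transitive, so we also split the profiles into a lower and an upper side, and compare only across the split.

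### Definition 6 (Fingerprint Component)

Let $S$ be a Boolean function of the profile. For each $i$, let $g_i$ be a function of the coordinates in $R_D(i)$, with values in a set of size $q$. We read $S$ and the conditions $g_i=w$ as Boolean combinations of $E_1,\dots,E_n$.

The component $C(S,g)$ has no fixtures and the following $1+4n+nq$ defaults:

1. $S$;
2. $S\wedge E_i$, $\;S\wedge\neg E_i$, $\;S\vee E_i$, $\;S\vee\neg E_i$, for each $i$;
3. $\big(\neg S\wedge E_i\wedge (g_i=w)\big)\vee\big(S\wedge(E_i\vee (g_i\ne w))\big)$, for each $i$ and each value $w$.

A pair $(u,v)$ has a *collision* at $i$ if $u_i=1$, $v_i=0$ and $g_i(u)=g_i(v)$.

### Lemma 7 (What a Fingerprint Component Prefers)

For $C=C(S,g)$, we have $u<_Cv$ if and only if $S(u)=0$, $S(v)=1$, and $(u,v)$ has no collision. Moreover, $u<_Cv$ implies $u\prec v$.

**Proof**: Suppose every default true at $u$ is true at $v$. Item 1 gives $S(u)\le S(v)$. If $S(u)=S(v)$, item 2 forces $u=v$. So $u<_Cv$ requires $S(u)=0$ and $S(v)=1$.

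Assume these two values. In passing from $u$ to $v$, the default $S$ is gained and no default of item 2 is lost. The default of item 3 indexed by $(i,w)$ is lost exactly when $u_i=1$, $v_i=0$ and $g_i(u)=g_i(v)=w$. This proves the first claim.

Now let $u<_Cv$. If $u,v$ agree on $R_D(i)$, then $g_i(u)=g_i(v)$, and the absence of collisions gives $u_i\le v_i$. So $u\preceq v$, and clearly $u\ne v$. □

### Theorem 8 (Polynomial Decomposition)

Let $E$ be $n\ge2$ closed defaults, and let $R$ be any prioritization partial order. There are fixture-free lists of components as follows, each of which is both a conjunctive and a serial decomposition.

**(a)** There is one with $16n$ components of at most $(2n+1)^2$ defaults each. A randomized polynomial-time algorithm outputs one with probability at least $1-2^{-n}$.

**(b)** There is one with $n^3$ components of at most $2n^3+4n+1$ defaults each, computable in deterministic polynomial time.

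**(c)** For each integer $\ell\ge16$, there is one with $O(\log G+n/\ell)$ components of at most $2^{\ell+1}n^2+4n+1$ defaults each.

**Proof**: By Lemmas 2(a) and 7, it suffices to find fingerprint components such that each pair $u\prec v$ is related by at least one. For such a pair, $u_i=1$ and $v_i=0$ imply that $u,v$ differ on $R_D(i)$.

(a) Let $q$ be the power of two with $2n\le q<4n$. Repeat the following $16n$ times, making all choices independently.

1. Choose a uniformly random affine function $S:\mathbb F_2^n\to\mathbb F_2$.
2. For each $i$, choose a uniformly random linear map $g_i:\mathbb F_2^{R_D(i)}\to\mathbb F_2^{\log q}$.
3. Output $C(S,g)$.

A parity of $n$ arguments has a formula of size $O(n^2)$, so this takes polynomial time.

Fix $u\prec v$. In one round, $S(u)=0$ and $S(v)=1$ with probability $1/4$. Independently, a collision occurs with probability at most $n/q\le1/2$. So all rounds miss the pair with probability at most $(7/8)^{16n}<8^{-n}$. A union bound over at most $4^n$ pairs proves (a).

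(b) Take the field of characteristic two whose size satisfies $n^2\le q<2n^2$, and choose $n^2$ of its elements. For each chosen element $\zeta$ and each $j\in[n]$, output the component with
$$S=E_j,\qquad g_i(u)=\sum_{l\in R_D(i)}u_l\,\zeta^{\,l-1}.$$
Each $g_i$ is $\mathbb F_2$-linear, so the formulas again have polynomial size.

Given $u\prec v$, choose $j$ with $u_j=0$ and $v_j=1$. A collision at $i$ makes $\zeta$ a root of a non-zero polynomial of degree less than $n$. So at most $n(n-1)$ of the chosen elements cause any collision, and some chosen element causes none.

(c) Let $r(u)\in\{0,\dots,G\}$ count the formulas of Grosof's transform that are true at $u$. Then $u\prec v$ implies $r(u)<r(v)$. Put
$$t=\lceil 64\ln(G+1)+32+48n/\ell\rceil .$$
Run $t$ rounds as in (a), with two changes. Take $q$ to be the power of two in $[2^\ell n,2^{\ell+1}n)$. Take $S(u)=\phi(r(u))$ for a uniformly random $\phi:\{0,\dots,G\}\to\{0,1\}$.

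For fixed $r<r'$, inequality (1) shows that fewer than $t/8$ rounds have $(\phi(r),\phi(r'))=(0,1)$ with probability at most $e^{-t/32}$. For fixed $u\prec v$, at least $t/8$ rounds have a collision with probability at most
$$2^t2^{-\ell t/8}\le2^{-\ell t/16}\le8^{-n}.$$
Since $(G+1)^2e^{-t/32}+4^n8^{-n}<1$, some outcome avoids all these events. In that outcome, every pair $u\prec v$ is split correctly in some collision-free round. □

**Remarks:**

The success event in (a) depends only on $R$ and the random choices. When it occurs, the output is correct for all bases at once. When it fails, the output still removes no preferred model, so its conclusions remain sound.

Any fixtures of the original circumscription can be copied into every component. The proof of Lemma 2(a) is unchanged.

## 5 LOWER BOUNDS, COLUMNAR CASE

### 5.1 STATEMENTS

Let $Col(k,h)$ consist of $k$ unrelated chains of $h$ defaults each. Its $n=kh$ defaults are distinct atoms, and they make up the language. Here $G=k(2^h-1)$.

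Put $\gamma=10^{-5}$ and $c=\gamma^2/640$. We have not tried to optimize these constants. The two theorems below hold whenever $k$ and $h$ exceed a suitable absolute constant. They apply to both kinds of decomposition, and place no limit on the length or form of the formulas.

### Theorem 9 (Few Components Do Not Help)

Let $n\le s\le cG$. Suppose each component in a decomposition of $Col(k,h)$ has at most $s$ defaults and any number of fixtures. Then there are more than $ck/\log s$ components.

In particular, every decomposition with at most $ck/\log G$ components has a component with more than $cG$ defaults.

### Theorem 10 (Total Size)

Every decomposition of $Col(k,h)$ has total size at least $c\min(G,\;k^2/\log k)$.

**Proof Overview:** We seek a pair $u\prec v$ that no component relates. We maintain a large product set of candidate pairs. A component with much fewer than $G$ defaults must reuse defaults to exclude different kinds of pairs. This lets us freeze one column and pass to a product subset on which that component relates nothing, losing only a polynomial factor in measure. We then repeat. The full proofs follow.

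### 5.2 FROM COMPONENTS TO RECTANGLES

Read each column of a profile as a binary number, with the highest-priority default as the leading bit. Then $\preceq$ is the coordinatewise order on $\{0,\dots,2^h-1\}^k$.

For positive integers $K,M$, consider pairs
$$x\in\{0,\dots,M\}^K,\qquad y\in\{1,\dots,M+1\}^K .$$
Call a pair *clear* if $x_i<y_i$ for every $i$, and *conflicting* otherwise. A *rectangle* is a set of pairs of the form $Q=X_Q\times Y_Q$. Its *section* $Q[i,a,b]$ is the rectangle on the other $K-1$ columns obtained by freezing $x_i=a$ and $y_i=b$.

For $K=k-1$ and $M\le2^h-1$, associate with $(x,y)$ the profiles
$$u=(x_1,\dots,x_{k-1},0),\qquad v=(y_1-1,\dots,y_{k-1}-1,1).$$
A component $C$ *accepts* $(x,y)$ if $u<_Cv$, and *rejects* it otherwise.

### Observation 11 (Rejection by Rectangles)

In any decomposition of $Col(k,h)$, a pair is clear if and only if some component accepts it. The pairs rejected by a component $(W,F)$ form a union of at most $2|W|+1+2\min(|F|,n)$ rectangles.

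**Proof**: The last column ensures that $v\not\preceq u$. Also, $u\prec v$ exactly when the pair is clear. The first claim now follows from Lemma 2(b).

A pair is rejected exactly when one of the following holds.

- Some default is true at $u$ and false at $v$. This gives $|W|$ rectangles.
- For some $r\in\{0,\dots,|W|\}$, at least $r$ defaults hold at $u$ and at most $r$ hold at $v$. This gives $|W|+1$ rectangles.
- The profiles disagree on $F$. This gives $2|F|$ rectangles. Alternatively, label the at most $2^n$ classes of agreement on $F$ by distinct $n$-bit strings. Disagreement in some bit of the label gives $2n$ rectangles. □

### 5.3 DISABLING ONE COMPONENT

We measure rectangles by a distribution $\mu_K$ on clear pairs. Call the values $x_i=0$ and $y_i=M+1$ *blank*. Let $\lambda$ give probability $1/2$ to a symbol $*$, and probability $1/(2M)$ to each element of $[M]$.

Choose a uniformly random set $A\subseteq[K]$ and, independently, $z_1,\dots,z_K$ with law $\lambda$. For $i\in A$, put $x_i=z_i$ and leave $y_i$ blank. For $i\notin A$, put $y_i=z_i$ and leave $x_i$ blank. In either case $*$ is read as blank. Given $A$, the vectors $x$ and $y$ are independent.

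### Lemma 12 (One Column per Component)

Let $K,M\ge1/\gamma$, and let $U=X\times Y$ satisfy $\mu_K(U)\ge e^{-\gamma K}$. Let $\mathcal Q$ be a family of at most $\gamma KM$ subrectangles of $U$ that covers all conflicting pairs in $U$. Then there are $Q\in\mathcal Q$, a column $i$, and values $0\le a<b\le M$ such that
$$\mu_{K-1}(Q[i,a,b])\ \ge\ \frac{\mu_K(U)}{(KM)^4}.$$
In particular, $\mathcal Q$ cannot be empty, so $U$ contains a conflicting pair.

**Proof**: Write $\mu$ for the joint law of $(A,z,x,y)$, and $P$ for $\mu$ conditioned on $(x,y)\in U$. Put $\delta=1/100$ and $\eta=1/200$.

Let $\alpha_i(X',a)$ be the $\mu$-probability, given $A$, that $x$ lies in $X'$ after its $i$th entry is overwritten by $a$. Define $\beta_i(Y',b)$ in the same way for $y$. These are functions of $A$ that do not depend on whether $i\in A$. For every rectangle $Q$,
$$\mu_{K-1}(Q[i,a,b])=\mathbb E_\mu\big[\alpha_i(X_Q,a)\,\beta_i(Y_Q,b)\big]. \tag{2}$$
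Abbreviate $\beta_i(Y,M+1)$ to $\beta_i$.

**Step 0: Conditioning has little effect on sums.** Suppose that under $\mu$, either unconditionally or given each value of $A$, a variable $\xi$ is a sum of the kind in (1). By Jensen's inequality,
$$e^{\theta\,\mathbb E_P\xi}\le\mathbb E_Pe^{\theta\xi}\le e^{\gamma K}\,\mathbb E_\mu e^{\theta\xi}\le e^{\gamma K+\theta^2K/8}.$$
Taking $\theta=\pm1/100$ gives
$$|\mathbb E_P\,\xi|\le\eta K. \tag{3}$$

**Step 1: Many entries of $x$ can be matched within $Y$.** Define
$$L_i=\{b\in[M]:\beta_i(Y,b)<\delta\beta_i\},\qquad \lambda_i=\lambda(L_i),$$
$$J=\{i\in A: z_i\in[M]\setminus L_i\}.$$
We show that $\mathbb E_P|J|\ge K/5$.

Given $A$ with $i\notin A$, and $b\in[M]$, we have
$$\mu(U,\,z_i=b\mid A)=\tfrac1{2M}\,\mu(x\in X\mid A)\,\beta_i(Y,b),$$
$$\mu(U,\,z_i=*\mid A)=\tfrac12\,\mu(x\in X\mid A)\,\beta_i .$$
Summing over $b\in L_i$ and averaging over $A$ gives
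$$P(i\notin A,\ z_i\in L_i)\le\delta\,P(i\notin A,\ z_i=*)\le\delta .$$
Applying (3) to $\sum_{i\notin A}(\mathbf 1[z_i\in L_i]-\lambda_i)$, we obtain
$$\mathbb E_P\sum_{i\notin A}\lambda_i\le(\delta+\eta)K .$$

When $z_i=*$, moving $i$ into or out of $A$ preserves the probability of the outcome, the pair $(x,y)$, and the number $\lambda_i$. Therefore
$$\mathbb E_P\sum_{i\in A}\lambda_i\mathbf 1[z_i=*]=\mathbb E_P\sum_{i\notin A}\lambda_i\mathbf 1[z_i=*]\le(\delta+\eta)K .$$
Now apply (3) three more times.

- For $\sum_{i\in A}\lambda_i(\mathbf 1[z_i=*]-\frac12)$, it gives $\mathbb E_P\sum_{i\in A}\lambda_i\le(2\delta+4\eta)K$.
- For $\sum_{i\in A}(\mathbf 1[z_i\in L_i]-\lambda_i)$, it then gives $\mathbb E_P|\{i\in A:z_i\in L_i\}|\le(2\delta+5\eta)K$.
- For $\sum_i(\mathbf 1[i\in A,\,z_i\ne*]-\frac14)$, it gives $\mathbb E_P|\{i\in A:z_i\ne*\}|\ge(\frac14-\eta)K$.

So $\mathbb E_P|J|\ge(\frac14-2\delta-6\eta)K=K/5$. Put $m=\lceil K/10\rceil$. Since $|J|\le K$, it follows that
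$$P(|J|\ge m)\ge1/10. \tag{4}$$

**Step 2: Too few rectangles exist to determine those entries.** For $i\in A$ and $b\in[M]$, say that $Q\in\mathcal Q$ *marks* $(i,b)$ if
$$\beta_i(Y_Q,b)\ge\frac{\delta\beta_i}{KM}.$$
This notion depends on $A$, but not on $z$.

Consider an outcome with $(x,y)\in U$, and let $i\in J$. Since $i\in A$, we have $\beta_i=\mu(y\in Y\mid A)>0$. Every $y'\in Y$ with $y'_i=x_i$ conflicts with $x$, so the pair $(x,y')$ is covered by $\mathcal Q$. Hence
$$\sum_{Q\in\mathcal Q:\;x\in X_Q}\beta_i(Y_Q,x_i)\ \ge\ \beta_i(Y,x_i)\ \ge\ \delta\beta_i>0 .$$
The sum has at most $KM$ terms. Therefore
$$\text{for each } i\in J,\text{ some } Q \text{ with } x\in X_Q \text{ marks } (i,x_i). \tag{5}$$

Say that an outcome *undershoots* if some $Q$ with $x\in X_Q$ marks some $(i,b)$ with $x_i<b$. We claim that
$$P(\text{undershoot})\ge1/20. \tag{6}$$

Consider an outcome in $U$ that has $|J|\ge m$ and does not undershoot. Choose $I\subseteq J$ of size $m$. By (5), there is a subfamily $\mathcal Q'\subseteq\mathcal Q$ of at most $m$ rectangles, all with $x\in X_Q$, that marks $(i,x_i)$ for every $i\in I$. Since the outcome does not undershoot, each such $x_i$ is the *largest* $b$ for which a member of $\mathcal Q'$ marks $(i,b)$.

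Thus $A$, $I$ and $\mathcal Q'$ determine $m$ non-blank entries of $z$. Given $A$, and for fixed $I$ and $\mathcal Q'$, those entries occur with $\mu$-probability at most $(2M)^{-m}$.

There are at most $(eK/m)^m\le(10e)^m$ choices of $I$. Since $m\le\gamma KM$, there are at most $(e\gamma KM/m)^m\le(10e\gamma M)^m$ choices of $\mathcal Q'$. So the outcomes under consideration have total $\mu$-probability at most
$$(50e^2\gamma)^m\le e^{-m}.$$
Their $P$-probability is at most $e^{\gamma K-K/10}\le1/20$. Together with (4), this proves (6).

**Step 3: A frequent undershoot gives a large section.** An undershoot is witnessed by a tuple $(Q,i,a,b)$ with $a=x_i<b$. There are at most $\gamma K^2M^3$ such tuples. By (6), for one of them the event
$$i\in A,\quad Q\text{ marks }(i,b),\quad x_i=a,\quad x\in X_Q,\quad y\in Y$$
has $\mu$-probability at least $\mu_K(U)/(20\gamma K^2M^3)$.

Given any $A$ that satisfies the first two conditions, the other three have joint probability at most
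$$\alpha_i(X_Q,a)\,\beta_i\ \le\ \frac{KM}{\delta}\,\alpha_i(X_Q,a)\,\beta_i(Y_Q,b).$$
Averaging over $A$ and using (2), we conclude that
$$\mu_{K-1}(Q[i,a,b])\ge\frac{\mu_K(U)}{2000\,\gamma K^3M^4}\ge\frac{\mu_K(U)}{(KM)^4}.\qquad\square$$

### 5.4 DISABLING MANY COMPONENTS

### Lemma 13 (Iteration)

Let $k\ge2/\gamma$ and $1/\gamma\le M\le2^h-1$. In a decomposition of $Col(k,h)$, select
$$d\le\frac{\gamma k}{16\ln(kM)}$$
components. Suppose the pairs rejected by each of them form a union of at most $\gamma kM/2$ rectangles.

Then one can freeze $d$ columns at values $x_i<y_i$, and find a rectangle $U$ on the remaining $K=k-1-d\ge k/2$ columns, such that:

- $\mu_K(U)\ge e^{-\gamma k/4}$;
- every pair in $U$, completed by the frozen values, is rejected by all selected components.

**Proof**: Begin with all pairs on $k-1$ columns. After $j$ steps, we maintain $j$ frozen columns and a rectangle of measure at least $(kM)^{-4j}\ge e^{-\gamma k/4}$ whose pairs are rejected by the first $j$ selected components. At least $k/2$ columns always remain.

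By Observation 11, the next selected component rejects every conflicting pair. Take the sections of its rejecting rectangles at the frozen values, and intersect them with the current rectangle. The resulting family satisfies the hypotheses of Lemma 12. That lemma supplies the next frozen column and the next rectangle. □

**Proof of Theorem 9**: Put $M=\lceil10s/(\gamma k)\rceil$. Since $k\le s\le cG$,
$$1/\gamma\le M\le\frac{11s}{\gamma k}\le2^h-1 .$$
For large $k$ we also have $kM\le s^2$. By Observation 11, the pairs rejected by each component form a union of at most $2s+1+2n\le5s\le\gamma kM/2$ rectangles.

Suppose there are at most $ck/\log s$ components. This number is at most $\gamma k/(16\ln(kM))$, so Lemma 13 applies with all of them selected. The resulting rectangle has positive measure, and therefore contains a clear pair. Completed by the frozen values, the pair is still clear, and every component rejects it. This contradicts Observation 11.

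For the last assertion take $s=cG$, which is at least $n$ when $h$ is large. □

**Proof of Theorem 10**: Put $M=\min(2^h-1,k)$, which is at least $1/\gamma$ for large $k$ and $h$. Suppose the total size $\sigma$ is less than $c\min(G,k^2/\log k)$. Then $\sigma<ckM$. Components without defaults accept nothing, so we ignore them. At most $\sigma\le k^2$ components remain. The pairs rejected by each form a union of at most $3\sigma\le\gamma kM/2$ rectangles.

Call a component *large* if its size exceeds $\gamma k/20$, and *small* otherwise. The number of large components is at most
$$\frac{20ck}{\gamma\log k}=\frac{\gamma k}{32\log k}\le\frac{\gamma k}{16\ln(kM)}.$$
Apply Lemma 13 to them, obtaining $U$ and $K$. Every clear pair of $U$ must be accepted by a small component.

Acceptance is determined by the truth values of a component's formulas at $u$ and at $v$. So the pairs accepted by a small component form a union of at most $4^{\gamma k/20}\le e^{\gamma k/8}$ rectangles. One such rectangle, sectioned at the frozen values, therefore has $\mu_K$-measure at least
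$$\frac{e^{-\gamma k/4}}{k^2e^{\gamma k/8}}\ \ge\ e^{-\gamma k/2}\ \ge\ e^{-\gamma K},$$
provided $k$ is large. All its pairs are accepted, so none is conflicting. This contradicts the last sentence of Lemma 12. □

## 6 IMPLICATIONS FOR CONCISENESS

### Corollary 14 (The Price of Non-Layered Priorities)

The following hold for conjunctive and for serial decompositions of $Col(k,h)$, as $k\to\infty$.

**(a)** Fix $p\ge4$ and let $h=\lceil p\log k\rceil$. With at most $n^p$ defaults per component, the least number of components is $\Omega(n/\log^2n)$ and $O(n/\log n)$.

**(b)** For $h=\lceil\log k\rceil$, the total size is $\Omega(n^2/\log^3n)$.

**(c)** If $h$ exceeds an absolute constant and $h\le\log k-\log\log k$, then the least total size is $\Theta(G)$.

**Proof**: In (a), we have $k=\Theta(n/\log n)$, and $n^p\le cG$ for large $k$. Apply Theorem 9 with $s=n^p$, and Theorem 8(c) with $\ell=\lceil\log n\rceil$. Part (b) and the lower bound in (c) are instances of Theorem 10. Grosof's transform gives the upper bound in (c). □

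Lifschitz's theorem has three attractive features: the decomposition is of polynomial size, its length is the height of the order, and at logarithmic height its total size is nearly linear. Theorem 8 extends the first feature to all orders. Corollary 14 shows that, once polynomial size is required, the second fails for columnar orders, and that the third fails for them outright.

These results concern representation. Theorem 8 reduces prioritized model checking to $16n$ parallel model checks over the same base. It also supplies small parallel theories whose conclusions are all sound. It does not reduce complete query-answering to one call of a parallel query-answering procedure, as Grosof's transform does.

## 7 CONTRAST WITH PREVIOUS RESULTS AND TECHNIQUES

The closest results are those of Lifschitz [1985] and Grosof [1992; 1995]. Our description of [Grosof, 1992] follows Section 10 of [Grosof, 1995]. These three results require, respectively, layered priorities, extra base, and exponentially many defaults. Theorem 8 requires none of these.

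For one component, a lower bound of $G$ on $Col(k,h)$ is elementary. The order $\prec$ has a chain of $G+1$ profiles, and each step along it must gain a default. Applied to $t$ components, the same argument gives only about $G^{1/t}$, as in Example 4. It says nothing once $t$ exceeds $\log G$. Theorem 9 keeps the bound at $\Omega(G)$ up to $t=ck/\log G$. We know of no earlier bound of this kind.

Coste-Marquis et al. [2004] compare the succinctness of propositional preference languages. Their translations replace one preference relation by one other, which corresponds to $t=1$. Concise translations into other formalisms are also known. Oikarinen and Janhunen [2007] translate layered prioritized circumscription into disjunctive logic programs, and Delgrande and Schaub [2000] compile preferences into Default Logic. Both enlarge the vocabulary, so they fall outside Definition 1.

Our tools come from communication complexity. Testing equality by linear or polynomial fingerprints is standard [Carter and Wegman, 1979] [Kushilevitz and Nisan, 1997]. So is fixing the random choices by a union bound [Adleman, 1978]. A decomposition resembles a protocol at the second level of the hierarchy of Babai, Frankl and Simon [1986].

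The distribution $\mu_K$ and Step 1 of Lemma 12 adapt the set-disjointness arguments of Razborov [1992] and Bar-Yossef et al. [2004]. The last sentence of that lemma is a version of Razborov's rectangle bound. What we add is the counting in Steps 2 and 3. It handles up to $\gamma KM$ rectangles at the cost of one column, and this is what makes Theorem 9 match Grosof's count to within a constant factor.

## 8 SUMMARY; FUTURE WORK

**SUMMARY:** Without new symbols or extra base, linearly many parallel circumscriptions of polynomial size express any finite prioritization of propositional defaults. For sufficiently many columns of sufficient height, up to $ck/\log G$ circumscriptions save only a constant factor over Grosof's single one.

**REMAINING GAPS:** The bounds in Corollary 14(a) differ by a factor of $\log n$. The worst-case total size lies between $\Omega(n^2/\log^3n)$ and $O(n^3)$, and we have not determined its exponent. We also do not know whether $O(n)$ components of polynomial size can be found in deterministic polynomial time.
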